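# A Short Proof of the Regret Lower Bound for Learning Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\sqrt T$ regret lower bound of Ziemann and Sandberg for state feedback systems. It keeps their constant, their dependence on dimension and on the closed-loop Gramian, and their arbitrary $C^1$ parametrizations. We regress the inputs on the states, compute one variance, and apply the divergence theorem on a ball. No concentration inequality or covering argument is needed, and the burn-in becomes polynomial in the state dimension instead of exponential. We also show that the original hypothesis linking information to regret cannot hold for all policies, and we prove the asymptotic bound under a replacement that does hold.

## 1 Introduction

A controller that does not know its plant must pay for the experiments from which it learns. If the optimal feedback hides a parameter direction on which the optimal gain depends, the learner has to deviate from that feedback in order to compute it. Lower bounds quantify this cost, and they show which features of a plant make it large.

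The main theorem of Ziemann and Sandberg (2022, Theorem 4.1), henceforth ZS, is such a bound, explicit in the Riccati solution, the closed-loop Gramian and the number of hidden directions. We derive it from a few elementary estimates.

### 1.1 Problem Formulation

Consider the system
$$X_{t+1}=A(\theta)X_t+B(\theta)U_t+w_t,\qquad X_t\in\mathbb R^{d_X},\quad U_t\in\mathbb R^{d_U},$$
where $A,B$ are known $C^1$ functions of $\theta\in\mathbb R^{d_\Theta}$. The vectors $X_0,w_0,w_1,\dots$ are independent $\mathsf N(0,\Sigma_W)$ with $\Sigma_W\succ0$. This law of $X_0$ is the state feedback case of assumption A3 in ZS. A policy $\pi$ chooses $U_t$ as a measurable function of $X_0,\dots,X_t$ and an independent seed $\mathtt{AUX}$.

For $Q,R\succ0$, the cost and the regret are
$$\mathsf V_T^\pi(\theta)=\mathbf E_\theta^\pi\Big[\sum_{t=0}^{T-1}(X_t^\top QX_t+U_t^\top RU_t)+X_T^\top Q_T(\theta)X_T\Big],\qquad \mathsf R_T^\pi=\mathsf V_T^\pi-\inf_{\pi'}\mathsf V_T^{\pi'}.$$
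Fix a nominal $\theta$ and let $\mathcal B$ be the closed ball of radius $\varepsilon$ about it. For every $\theta'\in\mathcal B$ we assume:

- **A1.** The pair $(A(\theta'),B(\theta'))$ is stabilizable.
- **A2.** The terminal weight $Q_T(\theta')$ is the Riccati solution $P(\theta')$ of Section 2.

Let $V_0$ have orthonormal columns spanning a subspace $\mathcal U\subset\mathbb R^{d_\Theta}$ of dimension $m\ge1$. Let $\mathtt I_T^\pi$ be the Fisher information matrix of the data $y=(\mathtt{AUX},X_0,\dots,X_{T-1})$, and put
$$\bar{\mathsf R}=\sup_{\theta'\in\mathcal B}\mathsf R_T^\pi(\theta'),\qquad \bar{\mathsf I}=\sup_{\theta'\in\mathcal B}\operatorname{tr}V_0^\top\mathtt I_T^\pi(\theta')V_0 .$$
With $K$ the optimal gain, ZS impose two further hypotheses.

- **(U) Uninformativeness.** The policy $U_t=K(\theta)X_t$ has $\bar{\mathsf I}=0$ for all $T$, and $\mathsf D\operatorname{vec}K(\theta)V_0$ is injective.
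- **(IR) Information-regret bound.** $\bar{\mathsf I}\le L\,\mathsf R_T^\pi(\theta)$ for all $\pi$ and $T$.

### 1.2 Contribution

Theorem 4.1 shows, without (U) or (IR), that after a burn-in every policy satisfies
$$\max\{\bar{\mathsf R},\ \bar{\mathsf I}/L\}>C\sqrt T,$$
where $C$ is the constant of ZS. Under (IR) the maximum is $\bar{\mathsf R}$, which gives their theorem. Their printed statement has two misprints and omits one quantity from the burn-in; Section 4 makes the comparison precise.

The whole proof consists of the lemmas in Sections 2 and 3 and their assembly in Appendix A.1. The main saving comes from weighting the estimation error by a scalar measure of state excitation. Only the *mean* of that scalar matters, so no tail estimate is needed.

Section 5 is separate from this proof. It shows that (U) and (IR) are incompatible, which is why we state Theorem 4.1 without them. It then proves the asymptotic regret bound for all policies under a verifiable hypothesis. We do not treat the partially observed extension in ZS.

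### 1.3 Related Work

The conflict between optimal regulation and identification goes back at least to Polderman (1986). Lower bounds of order $\sqrt T$ were obtained by Cassel, Cohen and Koren (2020) and by Simchowitz and Foster (2020). The latter use an Assouad-type argument for unstructured $(A,B)$, and we borrow their device of regressing inputs on states.

ZS use Van Trees' inequality to handle general parametrizations and to track system-theoretic constants. Their method is surveyed by Tsiamis et al. (2022) and applied to offline learning by Lee et al. (2023). Liu (2026) classifies the regret rates of affine families, using one-dimensional subfamilies and unspecified constants for the lower bounds. Gradina (2026) finds sharp constants in a scalar model without state dynamics. The only earlier argument we know for the full statement is that of ZS, which we compare with ours below.

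| Step | ZS | This paper |
|---|---|---|
| From regret to estimation | Smooth prior and posterior mean | One orthogonal projection |
| State excitation | Unrolled matrix recursion, three failure events, matrix concentration, two nets | Triangle inequality and one variance |
| Information inequality | Matrix Van Trees inequality restricted to an event | Divergence theorem on a ball |
| Directions $W_0$ | Chosen from the policy's averaged information | Fixed before the policy |
| Dimension factor in the excitation burn-in | $\mathsf{poly}(9^{d_X})$ | $d_X^2$ |

Like Van Trees' inequality, our Lemma 3.1 rests on integration by parts and Cauchy–Schwarz, and its ingredients are classical. Hodges and Lehmann (1951) and Brown and Low (1991) derive minimax bounds directly from the information inequality. Weight functions appear in Bobrovsky, Mayer-Wolf and Zakai (1987), and test matrices in Gill and Levit (1995). Young (2026) gives a different way to use priors that do not vanish on the boundary. The $T^{-1/4}$ localization behind Theorem 5.1 follows Ziemann and Sandberg (2021) and Liu (2026, Lemma 1).

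### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $M^\dagger$ for the pseudoinverse. Singular values are listed in decreasing order and padded with zeros. For $v\in\mathbb R^m$, put $\theta_v=\theta+V_0v$ and $\mathbf E_v=\mathbf E^\pi_{\theta_v}$. The symbol $\operatorname{avg}_v$ denotes the uniform average over $\|v\|\le\varepsilon$. Finally, $X=[X_0\cdots X_{T-1}]$ and $U=[U_0\cdots U_{T-1}]$.

## 2 Regret and a Reduction to Least Squares

**Riccati equations.** We use the following standard facts (Lancaster and Rodman, 1995). For a stabilizable pair there is a unique $P\succ0$ such that, with
$$N=R+B^\top PB,\qquad K=-N^{-1}B^\top PA,\qquad F=A+BK,$$
the matrix $F$ is stable and
$$P=Q+K^\top RK+F^\top PF.\tag{2.1}$$
Stabilizable pairs form an open set, on which $P$ and $K$ are smooth.

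Let $\Sigma=\sum_{j\ge0}F^j\Sigma_W(F^j)^\top$ be the closed-loop Gramian, and define
$$\kappa=\|P\|\|Q^{-1}\|\ge1,\qquad \tau=\operatorname{tr}(P\Sigma),\qquad \lambda=\lambda_{\min}(P\Sigma).$$
All of these are functions of the parameter.

**Regret representation.** Completing the square gives
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\|N^{1/2}(u-Kx)\|^2.$$
Take expectations along the trajectory and sum. The terms in $P$ telescope to a constant that does not depend on the policy, so
$$\mathsf R_T^\pi(\theta')=\mathbf E^\pi_{\theta'}\|N(\theta')^{1/2}(U-K(\theta')X)\|_F^2.\tag{2.2}$$
If some input is not square integrable, both sides are infinite.

Fix matrices with
$$0\preceq\Psi\preceq\Sigma(\theta'),\qquad 0\preceq N_\star\preceq N(\theta')\qquad\text{for all }\theta'\in\mathcal B.\tag{2.3}$$
Define an estimand, its least squares estimate, and the *excitation level* by
$$\psi(v)=\operatorname{vec}\big(N_\star^{1/2}K(\theta_v)\Psi^{1/2}\big),\qquad \hat\psi=\operatorname{vec}\big(N_\star^{1/2}UX^\dagger\Psi^{1/2}\big),$$
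$$s=\max\{a\in[0,1]:XX^\top\succeq a^2T\Psi\}.$$
Both $\hat\psi$ and $s$ are functions of the data alone.

**Lemma 2.1.** *For $\|v\|\le\varepsilon$, we have $T\,\mathbf E_v\|s(\hat\psi-\psi(v))\|^2\le\mathsf R_T^\pi(\theta_v)$.*

*Proof.* Write $K=K(\theta_v)$. Multiplying on the right by the orthogonal projection $X^\dagger X$ gives
$$\|N_\star^{1/2}(U-KX)\|_F^2\ge\|N_\star^{1/2}(UX^\dagger-K)X\|_F^2\ge Ts^2\|\hat\psi-\psi(v)\|^2.\tag{2.4}$$
Now use (2.2). ∎

Low regret forces the mean of $s$ to be close to one.

**Lemma 2.2.** *At every parameter in $\mathcal B$,*
$$\mathbf Es\ge1-\frac{4\kappa\tau}{\lambda\sqrt T}-2\kappa\sqrt{\frac{\mathsf R_T^\pi}{\lambda T}}.$$

*Proof.* Change state coordinates by $x\mapsto P^{1/2}x$, transforming $\Psi$ as well so that $s$ is unchanged. Now $\Sigma$ has trace $\tau$ and least eigenvalue $\lambda$, and $B^\top B\preceq N$. By (2.1), $\|F\|^2\le1-1/\kappa$, and hence $1-\|F\|\ge1/(2\kappa)$.

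Run the optimal closed loop on the same noise:
$$Z_{t+1}=FZ_t+w_t,\qquad Z_0=X_0+F\xi,$$
where $\xi\sim\mathsf N(0,\Sigma)$ is independent of everything else. Then every $Z_t$ has law $\mathsf N(0,\Sigma)$, and
$$X_{t+1}-Z_{t+1}=F(X_t-Z_t)+B(U_t-KX_t).$$
With $Z=[Z_0\cdots Z_{T-1}]$, the triangle inequality gives
$$\|X-Z\|_F\le\|\xi\|+\|F\|\|X-Z\|_F+\|B(U-KX)\|_F.$$
Rearranging and using (2.2),
$$\big(\mathbf E\|X-Z\|_F^2\big)^{1/2}\le2\kappa\big(\sqrt\tau+\sqrt{\mathsf R_T^\pi}\big).\tag{2.5}$$

Next let $H_t=Z_tZ_t^\top-\Sigma$ and $H=T^{-1}\sum_{t<T}H_t$. The Gaussian fourth moment gives $\mathbf E\|H_t\|_F^2=\tau^2+\operatorname{tr}\Sigma^2\le2\tau^2$. Since $\mathbf E[H_{t+j}\mid Z_t]=F^jH_t(F^j)^\top$ for $j\ge0$,
$$\mathbf E\|H\|_F^2\le\frac{2\tau^2}{T}\sum_{j\in\mathbb Z}\|F\|^{2|j|}\le\frac{4\kappa\tau^2}{T}.\tag{2.6}$$

If $z^\top\Sigma z=1$, then $\|z\|^2\le1/\lambda$, and so
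$$\frac{\|X^\top z\|}{\sqrt T}\ge\sqrt{1+z^\top Hz}-\frac{\|X-Z\|_F}{\sqrt{\lambda T}}\ge1-\frac{\|H\|_F}{\lambda}-\frac{\|X-Z\|_F}{\sqrt{\lambda T}}.$$
Because $\Psi\preceq\Sigma$, the right side is a lower bound for $s$. Take expectations, insert (2.5) and (2.6), and use $\kappa\ge1$ and $\tau\ge\lambda$. ∎

## 3 Fisher Information and the Divergence Theorem

The next lemma is purely statistical. If a function can be estimated accurately from little information, then its averaged Jacobian is small in many directions.

**Lemma 3.1.** *Let $p_v(y)$ be positive probability densities and $\psi(v)$ a vector-valued function, both $C^1$ on the ball $\{v\in\mathbb R^m:\|v\|\le\varepsilon\}$. Let $\hat\psi(y)$ and $s(y)\in[0,1]$ be statistics, and put*
$$e_v=s(\hat\psi-\psi(v)),\qquad S_v=\nabla_v\log p_v,\qquad \bar G=\operatorname{avg}_v\big[(\mathbf E_vs)\,\mathsf D\psi(v)\big].$$
*Suppose $\mathbf E_v\|e_v\|^2\le\delta^2$ and $\mathbf E_v\|S_v\|^2\le\mathcal I$ on the ball, with $\delta,\mathcal I$ finite. Let $1\le d\le m$ and $\ell=m-d+1$. Then some $\Pi\in\mathbb R^{m\times d}$ with orthonormal columns satisfies*
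$$\|\bar G\Pi\|_F\le\delta\Big(\sqrt{\mathcal I/\ell}+\sqrt d/\varepsilon\Big).$$

*Proof.* Let $M$ be a matrix of the same shape as $\bar G$. For fixed $y$,
$$\operatorname{div}_v\big(M^\top e_v\,p_v\big)=\big(\langle e_v,MS_v\rangle-s\langle M,\mathsf D\psi(v)\rangle\big)p_v.\tag{3.1}$$
Apply the divergence theorem on the ball, whose ratio of area to volume is $m/\varepsilon$, and then integrate over $y$. The moment bounds justify Fubini's theorem. With $\omega$ uniform on the unit sphere,
$$\langle M,\bar G\rangle=\operatorname{avg}_v\mathbf E_v\langle e_v,MS_v\rangle-\frac m\varepsilon\operatorname{avg}_\omega\mathbf E_{\varepsilon\omega}\langle e_{\varepsilon\omega},M\omega\rangle .$$
Since $\operatorname{avg}_\omega\|M\omega\|^2=\|M\|_F^2/m$, Cauchy–Schwarz yields
$$\langle M,\bar G\rangle\le\delta\Big(\|M\|\sqrt{\mathcal I}+\|M\|_F\sqrt m/\varepsilon\Big).\tag{3.2}$$

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $\bar G$, and let $\Pi$ consist of the right singular vectors for $\sigma_\ell,\dots,\sigma_m$. Obtain $M$ from $\bar G$ by lowering each of $\sigma_1,\dots,\sigma_{\ell-1}$ to $\sigma_\ell$. Then
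$$\langle M,\bar G\rangle\ge\|M\|_F^2,\qquad \|M\|^2\le\frac{\|M\|_F^2}{\ell},\qquad \|\bar G\Pi\|_F^2\le\frac dm\|M\|_F^2 .$$
The last inequality holds because $\sigma_\ell,\dots,\sigma_m$ are also the $d$ smallest singular values of $M$. The first two turn (3.2) into $\|M\|_F\le\delta(\sqrt{\mathcal I/\ell}+\sqrt m/\varepsilon)$. Multiply by $\sqrt{d/m}\le1$. ∎

Our data have densities of the required kind. Take as reference measure the law of $(\mathtt{AUX},X_0)$ times Lebesgue measure, and let $\phi$ be the $\mathsf N(0,\Sigma_W)$ density. Then
$$p_v(y)=\prod_{t=0}^{T-2}\phi\big(X_{t+1}-A(\theta_v)X_t-B(\theta_v)U_t\big).\tag{3.3}$$
The inputs are functions of $y$, so this is positive and $C^1$ in $v$ for every policy. By the definition of Fisher information,
$$\mathbf E_v\|S_v\|^2=\operatorname{tr}V_0^\top\mathtt I^\pi_T(\theta_v)V_0\le\bar{\mathsf I}.$$

## 4 The Lower Bound for State Feedback Systems

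**Theorem 4.1.** *Assume A1 and A2. Fix $L>0$, $d\in\{1,\dots,m\}$ and $\Psi,N_\star$ as in (2.3), and put $\ell=m-d+1$. Among matrices $W$ with $d$ orthonormal columns in $\mathcal U$, let $W_0$ minimize*
$$\gamma(W)=\inf_{\theta',\tilde\theta\in\mathcal B}\operatorname{tr}\Big((\Psi\otimes N_\star)\,\mathsf D\operatorname{vec}K(\theta')\,WW^\top\,\mathsf D\operatorname{vec}K(\tilde\theta)^\top\Big).$$
*Suppose $\gamma(W_0)>0$, and set $C=\sqrt{\ell\gamma(W_0)/(8L)}$. If*
$$\sqrt T\ge\frac{\ell d}{LC\varepsilon^2}\qquad\text{and}\qquad\sqrt T\ge\sup_{\mathcal B}\frac{\max\{32\kappa\tau,\ 256\kappa^2C\}}{\lambda},\tag{4.1}$$
*then every policy satisfies $\max\{\bar{\mathsf R},\bar{\mathsf I}/L\}>C\sqrt T$. In particular, under (IR), or merely if $\bar{\mathsf I}\le L\bar{\mathsf R}$ for the policy at hand,*
$$\sup_{\theta'\in\mathcal B}\mathsf R_T^\pi(\theta')\ge\sqrt T\,\sqrt{\frac{1+\dim\mathcal U-d}{8L}}\,\sqrt{\gamma(W_0)}.$$

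The proof is in Appendix A.1. The minimizer exists by compactness, and if $\gamma(W_0)\le0$ there is no positive bound to prove. We now compare the statement with Theorem 4.1 of ZS.

- **The Gramian.** ZS require $\Psi\preceq\frac12\sum_{j\le T^{1/16}}F^j\Sigma_W(F^j)^\top$. Condition (2.3) drops both the truncation and the factor $\frac12$.

- **The directions.** ZS assert that some $W_0$ works. Ours is specified and depends on neither a policy nor a prior.

- **The first burn-in.** ZS require $\sqrt T\ge\ell\lambda_{\max}(\mathtt J(\mu))/(LC)$. Here $\mu$ is a smooth density supported in a $d$-dimensional ball of radius $\varepsilon$, and $\mathtt J(\mu)=\int\nabla\mu\nabla\mu^\top/\mu$. Every such density satisfies
$$d=-\int\langle v,\nabla\mu\rangle\le\varepsilon\sqrt{\operatorname{tr}\mathtt J(\mu)}.$$
Hence $\lambda_{\max}(\mathtt J(\mu))\ge d/\varepsilon^2$, and their condition implies ours.

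- **The second burn-in.** By (2.1), $\tau\le\kappa\operatorname{tr}(P\Sigma_W)$ and $1/\lambda\le\|Q^{-1}\|\|\Sigma^{-1}\|$. It therefore suffices that, throughout $\mathcal B$,
$$\sqrt T\ge b\,\|\Sigma^{-1}\|,\qquad b=256\kappa^2\|Q^{-1}\|\big(d_X\|P\|\|\Sigma_W\|+C\big).$$
This follows from the polynomial condition $T\ge b^2\|\Sigma_W^{-1}\|^2$.

- **The omitted quantity.** ZS do not list $\|\Sigma_W^{-1}\|$ among the arguments of their polynomial, but their proof needs it too. Their appendix treats
$$0\preceq\Psi\preceq\sum_{j\le T^{1/16}}F^j(\Sigma_W-T^{-1/8}I)(F^j)^\top,$$
and passing to their stated range of $\Psi$ uses $T^{-1/8}I\preceq\Sigma_W/2$. We also recover this appendix version without $\|\Sigma_W^{-1}\|$: the display forces $\|\Sigma^{-1}\|\le T^{1/8}$, so $T\ge b^3$ suffices.

**Remark 4.1 (two misprints).** The definition of $C$ in the statement of ZS has a stray $C$ on its right side. We use the value chosen in their proof. Also, their infimum ranges over $\theta',\tilde\theta$, but both Jacobians are printed at $\theta'$. We evaluate one at each point, as they do in their Theorem 5.1.

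The one-point variant of our theorem is false. Take $\theta=0$, $A=\Psi=\frac12$, $Q=\Sigma_W=L=\varepsilon=1$, $R=N_\star=I_2$ and
$$B(v)=h\,[\,\sin(v/h)\quad 1-\cos(v/h)\,].$$
As $h\to0$, $\|K'(v)\|\to2/3$ uniformly. The one-point constant therefore stays bounded away from zero, and the burn-in stays bounded. Yet the zero policy has $\bar{\mathsf I}=0$ and $\bar{\mathsf R}=O(h^2T)$.

For the asymptotic form, let $g_1\ge\dots\ge g_m$ be the singular values of
$$G_0=(\Sigma(\theta)\otimes N(\theta))^{1/2}\,\mathsf D\operatorname{vec}K(\theta)\,V_0 .$$

**Corollary 4.1.** *Let $\varepsilon=T^{-\alpha}$ with $0<\alpha<1/4$. Policies satisfying $\bar{\mathsf I}\le L\bar{\mathsf R}$ obey*
$$\liminf_{T\to\infty}\frac{\bar{\mathsf R}}{\sqrt T}\ge\sqrt{\frac{\ell}{8L}}\Big(\sum_{i=\ell}^mg_i^2\Big)^{1/2}.$$

*Proof.* By continuity we may take $\Psi=(1-o(1))\Sigma(\theta)$ and $N_\star=(1-o(1))N(\theta)$. Then $\gamma(W_0)\to\sum_{i\ge\ell}g_i^2$. If this limit is positive, (4.1) holds eventually, because $\varepsilon^{-2}=o(\sqrt T)$. ∎

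This is Corollary 4.1 of ZS, with $W_0$ given by the last $d$ singular directions of $G_0$.

## 5 Extension to a Verifiable Hypothesis

We now examine (IR) itself. Write $\partial_i=\partial/\partial v_i$ and $\eta_t=U_t-K(\theta)X_t$. By (3.3), the $i$th component of the score is
$$\sum_{t=0}^{T-2}(\partial_iA\,X_t+\partial_iB\,U_t)^\top\Sigma_W^{-1}w_t.$$
For square integrable inputs this is a sum of orthogonal martingale differences. Since $X_0$ has full-rank covariance, (U) forces $\partial_iA(\theta_v)+\partial_iB(\theta_v)K(\theta)=0$. Therefore
$$\mathbf E_v\|S_v\|^2=\mathbf E_v\sum_{t=0}^{T-2}\sum_{i=1}^m\|\Sigma_W^{-1/2}\partial_iB(\theta_v)\eta_t\|^2.\tag{5.1}$$
This expectation is under $\theta_v$, whereas the regret in (IR) is under $\theta$. The proof of Lemma 3.2 in ZS does not distinguish the two, and the difference matters.

**Proposition 5.1.** *Under (U), no finite $L$ satisfies (IR).*

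*Proof.* If $\partial_1B(\theta)=0$, then $\partial_1A(\theta)=0$ and so $\partial_1K(\theta)=0$, contrary to (U). Choose $u$ with $\partial_1B(\theta)u\ne0$. For a small $v\ne0$ on the first axis, $B(\theta_v)u\neq B(\theta)u$ and $\partial_1B(\theta_v)u\ne0$.

Let $T=3$ and $\eta_0=u$. Under $\theta$ and $\theta_v$, the vector $X_1-F(\theta)X_0$ is Gaussian with covariance $\Sigma_W$ and different means. It therefore determines events $\mathcal E$ for which $\mathbf P_{\theta_v}(\mathcal E)/\mathbf P_\theta(\mathcal E)$ is arbitrarily large.

Set $\eta_1=u\mathbf 1_{\mathcal E}/\sqrt{\mathbf P_\theta(\mathcal E)}$ and $\eta_2=0$. The regret at $\theta$ is $2u^\top N(\theta)u$, while (5.1) is at least a fixed positive multiple of that ratio. ∎

The remedy is to impose the information bound at the nominal parameter only. By (2.2) and (5.1), this amounts to
$$\sum_{i=1}^m\partial_iB(\theta)^\top\Sigma_W^{-1}\partial_iB(\theta)\preceq L\,N(\theta).\tag{5.2}$$
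The quadratic form on the left, evaluated at $u$, equals $\|(u^\top\otimes\Sigma_W^{-1/2})\mathsf D\operatorname{vec}B\,V_0\|_F^2$. So (5.2) always holds with
$$L=\operatorname{tr}(\Sigma_W^{-1})\,\|\mathsf D\operatorname{vec}[A\ B]\|^2\,\|N^{-1}\|$$
evaluated at $\theta$, and hence with the constant proposed in Lemma 3.2 of ZS.

**Theorem 5.1.** *Assume A1, A2 and (U) on some ball about $\theta$, and assume (5.2). For $0<\alpha<1/4$,*
$$\liminf_{T\to\infty}\ \inf_\pi\ \sup_{\|\theta'-\theta\|\le T^{-\alpha}}\frac{\mathsf R_T^\pi(\theta')}{\sqrt T}\ge\frac{2-\sqrt2}{\sqrt L}\sum_{i=1}^mg_i .$$

The proof is in Appendix A.2. Note that $2-\sqrt2>1/\sqrt8$ and
$$\ell\sum_{i\ge\ell}g_i^2\le\ell g_\ell\sum_ig_i\le\Big(\sum_ig_i\Big)^2.$$
Thus the bound of Corollary 4.1 holds for every $d$ and *every* policy under (U) and (5.2).

## References

- B. Bobrovsky, E. Mayer-Wolf and M. Zakai (1987). Some classes of global Cramér–Rao bounds. *Ann. Statist.* 15.
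- L. Brown and M. Low (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). *Ann. Statist.* 19.
- A. Cassel, A. Cohen and T. Koren (2020). Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- I. Gradina (2026). Information–exploration duality under identification. arXiv:2612.11287.
- J. Hodges and E. Lehmann (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symposium*.
- P. Lancaster and L. Rodman (1995). *Algebraic Riccati Equations*. Oxford University Press.
- B. Lee, I. Ziemann, A. Tsiamis, H. Sandberg and N. Matni (2023). The fundamental limitations of learning linear-quadratic regulators. arXiv:2303.15637.
- Z. Liu (2026). Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.
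- J. Polderman (1986). On the necessity of identifying the true parameter in adaptive LQ control. *Systems Control Lett.* 8.
- M. Simchowitz and D. Foster (2020). Naive exploration is optimal for online LQR. arXiv:2001.09576.
- A. Tsiamis, I. Ziemann, N. Matni and G. Pappas (2022). Statistical learning theory for control: a finite sample perspective. arXiv:2209.05423.
- E. Young (2026). The augmented van Trees inequality. arXiv:2603.04686.
- I. Ziemann and H. Sandberg (2021). On uninformative optimal policies in adaptive LQR with unknown B-matrix. *L4DC*.
- I. Ziemann and H. Sandberg (2022). Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

## A Proofs of the Theorems

### A.1 Proof of Theorem 4.1

Write $\gamma=\gamma(W_0)$, and suppose that $\bar{\mathsf R}\le C\sqrt T$ and $\bar{\mathsf I}\le LC\sqrt T$.

By Lemma 2.1, we may apply Lemma 3.1 with $\delta^2=C/\sqrt T$ and $\mathcal I=LC\sqrt T$. The first condition in (4.1) says that $d/\varepsilon^2\le\mathcal I/\ell$. So some $\Pi$ with $d$ orthonormal columns satisfies
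$$\|\bar G\Pi\|_F^2\le\frac{4\delta^2\mathcal I}{\ell}=\frac{4LC^2}{\ell}=\frac\gamma2 .$$

On the other hand, Lemma 2.2 and the second condition in (4.1) give $\mathbf E_vs\ge1-\frac18-\frac18=\frac34$ throughout the ball. Since $\mathsf D\psi(v)=(\Psi\otimes N_\star)^{1/2}\mathsf D\operatorname{vec}K(\theta_v)V_0$, all $v,v'$ in the ball satisfy
$$\langle\mathsf D\psi(v)\Pi,\mathsf D\psi(v')\Pi\rangle\ge\gamma(V_0\Pi)\ge\gamma.$$
Therefore
$$\|\bar G\Pi\|_F^2=\operatorname{avg}_v\operatorname{avg}_{v'}\Big[(\mathbf E_vs)(\mathbf E_{v'}s)\,\langle\mathsf D\psi(v)\Pi,\mathsf D\psi(v')\Pi\rangle\Big]\ge\frac9{16}\gamma .$$
As $\gamma>0$, this is a contradiction. ∎

### A.2 Proof of Theorem 5.1

Put $\varepsilon=T^{-\alpha}$ and $\Lambda=\sqrt{T/L}\sum_ig_i$. It suffices to consider policies with $\bar{\mathsf R}\le\Lambda$, and all error terms below are uniform over these. Take $\Psi,N_\star$ as in Corollary 4.1. Then $\mathsf D\psi(v)\to G_0$ and, by Lemma 2.2, $\mathbf E_vs\to1$, both uniformly on the ball.

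**The weight.** Rotate $V_0$ so that $G_0=\Omega\operatorname{diag}(g_i)$ with $\Omega^\top\Omega=I$. This preserves (5.2), and every $g_i$ is positive by (U).

Fix an integer $a\ge2$. By the beta integral, the density proportional to $(1-x^2)_+^a$ has variance and Fisher information
$$\nu=\frac1{2a+3},\qquad J=\frac{a(2a+1)}{a-1}.$$
Set $c=\sqrt{2J\nu}$. Let $\mu$ be the product of $m$ copies of this density, with the $i$th dilated by $r_i$, where $r_i^2=g_i^{-1}\sqrt{J/(2\nu LT)}$. Then
$$2T\nu\sum_ig_i^2r_i^2=\frac JL\sum_ir_i^{-2}=c\Lambda.\tag{A.1}$$
Since $r_i=O(T^{-1/4})$, the support of $\mu$ eventually lies inside the ball. Below, $\mathbf E$ averages over $v\sim\mu$ and the data.

**An upper bound.** Write $|M|=\|N(\theta)^{1/2}M\|_F$, $\eta=U-K(\theta)X$ and $\Delta=K(\theta_v)-K(\theta)$. Define
$$q_1=\mathbf E|\eta|^2,\qquad q_2=\mathbf E|\eta/2-\Delta X|^2.$$
On the support of $\mu$ we have $\|\Delta\|=O(T^{-1/4})$, so (2.5) gives
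$$(\mathbf E_v|\Delta X|^2)^{1/2}\le\sqrt T\,|\Delta\Sigma(\theta_v)^{1/2}|+O(1)=\sqrt T\|G_0v\|+o(T^{1/4}).$$
The parallelogram law, (2.2), continuity of $N$ and (A.1) now yield
$$q_1+4q_2=2\mathbf E|\eta-\Delta X|^2+2\mathbf E|\Delta X|^2\le2\bar{\mathsf R}+c\Lambda+o(\sqrt T).\tag{A.2}$$

**A lower bound.** Form $\hat\psi$ with $(U+K(\theta)X)/2$ in place of $U$. The pathwise inequality (2.4) then gives $T\,\mathbf E\|e_v\|^2\le q_2$.

Let $\tilde S=S_v+\nabla\log\mu(v)$. Because $\mathbf E_vS_v=0$, equations (5.1), (5.2) and (A.1), together with continuity of $\partial_iB$, give
$$\mathbf E\|\tilde S\|^2\le(1+o(1))L(q_1+c\Lambda).$$
Integrate (3.1) with $M=\Omega$ and with $\mu p_v$ in place of $p_v$. There is no boundary term, so
$$(1+o(1))\sum_ig_i=\mathbf E\big[s\langle\Omega,\mathsf D\psi(v)\rangle\big]=\mathbf E\langle e_v,\Omega\tilde S\rangle .$$
By Cauchy–Schwarz, the arithmetic–geometric mean inequality and (A.2),
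$$(4-o(1))\Lambda\le4\sqrt{q_2(q_1+c\Lambda)}\le4q_2+q_1+c\Lambda\le2\bar{\mathsf R}+2c\Lambda+o(\sqrt T).$$
Hence $\bar{\mathsf R}\ge(2-c-o(1))\Lambda$. Let $T\to\infty$ and then $a\to\infty$, so that $c\to\sqrt2$. ∎
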